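# VOTE-CONSENSUS DISTRIBUTED Q-LEARNING: GREEDY ACTIONS SUFFICE FOR TEAM OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact-Consensus Q-learning (ECQ) lets networked agents with different rewards learn the team-optimal Q-function by accumulating the disagreement between their Q-values. We ask whether any values need to be exchanged. In Vote-Consensus Q-learning (VCQ), an agent announces only its greedy action at the sampled state, and the auxiliary variable accumulates disagreement between these votes. We prove that the mean dynamics converge exponentially fast to an equilibrium at which the actions greedy for all agents are exactly the team-optimal ones. This holds for every connected graph, every discount factor, and every positive mixing gain. The total time that two agents spend disagreeing obeys a sharp bound that is independent of the action gaps. For the sampled algorithm with a constant step-size $\alpha$, we prove a finite-time bound with a geometric transient, an $\tilde O(\sqrt\alpha)$ residual, and polynomial constants. With high probability, each agent then recovers an exactly team-optimal policy, even under private reward noise. Greediness is essential: with two actions, every nonconstant smooth voting rule, including Boltzmann voting, can make the team optimum unstable.

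## 1 INTRODUCTION

In a networked Markov decision problem, agents share an environment, receive different rewards, and seek a policy that is optimal for the average reward. Distributed Q-learning usually solves this problem by bringing the agents' Q-tables into agreement (Kar et al., 2013; Lim & Lee, 2025). ECQ (Anonymous, 2026) does so under a constant step-size, using an auxiliary variable that integrates the differences between neighboring Q-values. Its analysis treats the greedy policies as an arbitrary switching signal and assumes a mixing gain large enough to overcome their effect.

For choosing actions, however, agreement on values is more than the team needs. It also requires agents to disclose numerical estimates derived from their private rewards. This suggests a different use of the switching signal:

*Can agents learn the team-optimal policy if the auxiliary variable sees only their greedy actions?*

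There are two reasons for doubt. First, a greedy action does not express the strength of a preference. If two agents prefer one action by $0.1$ and a third prefers the other by $1$, the majority is wrong. Second, a correction at one state changes preferences at other states through the Bellman equation, so resolving one disagreement can create another.

Nevertheless, the answer is yes. When two neighbors vote differently, each lowers the value of its own choice and raises the value of the other's. An agent therefore only ever lowers a greedy action. We show that, in the mean dynamics, these concessions cannot raise any of its state values, however they propagate. The sum of the agents' values is bounded below by the team optimum, so only a finite amount of concession is possible.

The paper makes four contributions.

1. We introduce VCQ, in which each agent stores two tables and sends one action label per sample.
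2. We prove global convergence of its mean dynamics for every gain $\kappa>0$, with a bound on total disagreement that can hold with equality.
3. We prove a finite-time guarantee for the sampled algorithm. If the optimal policy is unique, it yields exact consensus on that policy without assuming deterministic reward heterogeneity.
4. We show that convergence for every gain is lost when the votes are smoothed.

## 2 RELATED WORK

The closest work is ECQ and its two-variable variant R-ECQ (Anonymous, 2026), which build on dynamic average consensus (Freeman et al., 2006). We take from R-ECQ the decomposition of a Q-table into a learned part and an accumulated correction. Stability of both methods is proved for gains above a problem-dependent threshold, and their exact consensus requires deterministic reward differences. They exchange real-valued estimates, as do the methods of Kar et al. (2013), Lim & Lee (2025), and Maity et al. (2026). The last of these obtains a linear speedup with few communication rounds when the reward is common. Our improvement concerns the information exchanged and the gain condition. We do not improve the sample complexity of value-sharing methods.

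Voting appears in the primal-dual method of Xu et al. (2019), where votes are numerical weights. Xu et al. (2026) use deliberate deviations from an agreed action as signals, and Marden et al. (2014) make welfare-maximizing actions stochastically stable in repeated games. A designed protocol can also encode numbers in a sequence of action labels. In VCQ there is no such encoding: every message is the sender's current greedy action.

The correction in VCQ resembles the personalized prices of public-good planning (Malinvaud, 1971). Without future rewards, it is the subgradient update of dual decomposition (Rush & Collins, 2012). In an MDP, that subgradient is an occupancy measure of an exactly solved local problem, whereas VCQ uses unweighted votes from tables that are still being learned. Our monotonicity argument is closer in spirit to the falling target utilities of Hahn & Negishi (1962). The noise analysis uses an auxiliary noise sequence as in Tsitsiklis (1994), together with the threshold that defines projection onto a simplex (Held et al., 1974).

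## 3 PRELIMINARIES

**Networked Markov Decision Problem.** There are $N\ge2$ agents on a connected undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $L$. The effective resistance between agents $i$ and $j$ is
$$\Omega_{ij}:=(e_i-e_j)^\top L^{+}(e_i-e_j)\le N-1.$$
The environment has $n$ states, $m\ge2$ actions, transition kernel $P$, and discount factor $\gamma\in(0,1)$.

**Definition 3.1** (Sampling model). *At iteration $k$, a common pair $(s_k,a_k)$ is drawn from a positive distribution $d$, independently of the past. Conditionally on this pair and the past, agent $i$ observes a next state $s_k'^i\sim P(\cdot\mid s_k,a_k)$ and a reward $r_k^i\in[0,1]$ with mean $R^i(s_k,a_k)$. These observations may have any dependence across agents.*

This includes the shared-transition model of ECQ as well as fully private noise.

**Bellman Operators and Notation.** Write
$$d(s):=\sum_a d(s,a),\qquad d_{\min}:=\min_{s,a}d(s,a),\qquad H:=\frac1{1-\gamma},\qquad \beta:=(1-\gamma)d_{\min}.$$
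Let $V_Q(s):=\max_aQ(s,a)$. A bar denotes the average over agents. The team-optimal Q-function $Q^*$ is the fixed point of $F(Q):=\bar R+\gamma PV_Q$. We set $V^*:=V_{Q^*}$ and $\Delta(s,a):=V^*(s)-Q^*(s,a)\in[0,H]$.

An action $a$ is *team-optimal* at $s$ if $\Delta(s,a)=0$. It is *$\eta$-greedy* for $Q$ at $s$ if $Q(s,a)\ge V_Q(s)-\eta$. Unmarked norms are supremum norms. Inequalities and additions of scalars to tables are entrywise.

## 4 VOTE-CONSENSUS Q-LEARNING

### 4.1 Vote-Consensus Q-learning Algorithm

Agent $i$ stores a learning table $W^i$ and a correction table $Z^i$, and uses
$$Q^i:=W^i+Z^i,\qquad V^i:=V_{Q^i}.$$
In R-ECQ, the difference $Q^i-W^i$ integrates $-\kappa\sum_jL_{ij}Q^j$. VCQ replaces $Q^j$ in this expression by the indicator of agent $j$'s greedy action. It also drops the consensus term from the $W$-update.

---

**Algorithm 1** Vote-Consensus Q-learning (VCQ)

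Choose $\alpha\in(0,1)$ and $\kappa>0$. At iteration $k$, each agent $i$ does the following.

1. Send a vote $b_k^i\in\arg\max_aQ_k^i(s_k,a)$ to its neighbors, breaking ties arbitrarily.
2. Update
$$W_{k+1}^i(s_k,a_k)=W_k^i(s_k,a_k)+\alpha\big(r_k^i+\gamma V_k^i(s_k'^i)-W_k^i(s_k,a_k)\big),\tag{1}$$
$$Z_{k+1}^i(s_k,\cdot)=Z_k^i(s_k,\cdot)+\alpha\kappa\sum_{j\in\mathcal N_i}\big(e_{b_k^j}-e_{b_k^i}\big).\tag{2}$$
3. Keep the remaining entries fixed.

---

We call $Z$ *admissible* if
$$\sum_iZ^i(s,a)=0\quad\text{for all }s,a,\qquad \sum_aZ^i(s,a)=0\quad\text{for all }i,s.\tag{3}$$
Update (2) preserves both identities. Throughout, $Z_0$ is admissible, for example $Z_0=0$, and $W_0$ is arbitrary.

### 4.2 Equilibrium of the Mean Dynamics

On the time scale $t=\alpha k$, the mean dynamics are
$$\dot W^i=u^i:=D(R^i+\gamma PV^i-W^i),\qquad \dot Z^i(s,\cdot)=-\kappa\, d(s)\sum_jL_{ij}\pi^j(\cdot\mid s).\tag{4}$$
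Here $D:=\operatorname{diag}(d(s,a))$, and $\pi^j(\cdot\mid s)$ is any distribution on agent $j$'s current greedy actions.

Thus (4) is a differential inclusion. Its right-hand side is upper semicontinuous, has nonempty compact convex values, and grows linearly. Absolutely continuous solutions therefore exist for all time (Aubin & Cellina, 1984). Our results apply to every solution. The next proposition is proved in Appendix A.2.

**Proposition 4.1.** *A pair $(W,Z)$ with admissible $Z$ is an equilibrium of (4) if and only if each $Q^i$ is the optimal Q-function for the reward $R^i+Z^i$ and every state has an action that is greedy for all agents. At every equilibrium, $\bar Q=Q^*$, and an action is team-optimal if and only if it is greedy for all agents.*

The individual tables $Q^i$ may remain different, and none of them needs to equal $Q^*$.

## 5 FINITE-TIME CONVERGENCE GUARANTEES

We first establish a monotonicity property of the mean dynamics. We then find a version of it that survives discrete steps and sampling noise.

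### 5.1 Monotonicity Analysis of the Mean Dynamics

Define the positive residual and the *concession rate* by
$$p^i:=\max\Big\{0,\ \max_{s,a}u^i(s,a)\Big\},\qquad c^i(s):=\max_a\big(-\dot Z^i(s,a)\big)\ge0.$$

**Lemma 5.1** (Concessions lower values). *Along every solution of (4), at almost every time,*
$$\dot V^i(s)\le p^i-c^i(s),\qquad \dot p^i\le-\beta p^i.$$
*In particular, $V^i(s)+p^i/\beta$ is nonincreasing for every agent and state.*

The lemma places no condition on how the neighbors vote. This is why learning and consensus need no separation of time scales. Its proof and that of the following theorem are in Appendices A.3 and A.4.

**Theorem 5.1** (Convergence for every gain). *For every $\kappa>0$, every solution of (4) converges exponentially fast to an equilibrium. Let*
$$G(s):=\sum_i\big(V_0^i(s)+p_0^i/\beta\big)-NV^*(s).$$
*Then, for all $i$, $j$, and $s$,*
$$\int_0^\infty \mathrm{TV}\big(\pi_t^i(\cdot\mid s),\pi_t^j(\cdot\mid s)\big)\,dt\ \le\ \frac{(m-1)\,\Omega_{ij}\,G(s)}{2\kappa\, d(s)},\tag{5}$$
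*where $\mathrm{TV}$ is total variation distance. Moreover, $\int_0^\infty\pi_t^i(a\mid s)\,dt<\infty$ whenever $\Delta(s,a)>0$.*

For the optimistic initialization $W_0^i\equiv H$ and $Z_0=0$, we have $p_0^i=0$ and $G(s)\le NH$. Every $V^i(s)$ is then itself nonincreasing, and (5) is bounded uniformly over all rewards and transition kernels.

### 5.2 Finite-Time Convergence Analysis

Lemma 5.1 does not hold step by step. A discrete transfer can lift the second-best action above the previous maximum. Noise can also make an agent lower an action that is only nearly greedy. We therefore replace the maximum, in the analysis only, by a quantity that such transfers cannot increase.

**Lemma 5.2** (Water level). *Fix $\varepsilon>0$. For $x\in\mathbb R^m$, let $M(x)$ be the unique number satisfying*
$$\sum_a\big(x_a-M(x)\big)^+=3m\varepsilon.$$
*Then $M$ is monotone, $M(x+z)=M(x)+z$ for every scalar $z$, and*
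$$3\varepsilon\le\max_ax_a-M(x)\le3m\varepsilon.$$
*Suppose $x_b\ge\max_ax_a-2\varepsilon$. If $\sum_ay_a=0$, $y_b\ge-\varepsilon$, and $y_a\ge0$ for all $a\ne b$, then $M(x+y)\le M(x)$.*

Divide the iterations into blocks of length $T:=\lceil1/\alpha\rceil$. Assume that the initialization is deterministic and satisfies $\|W_0^i\|,\|Z_0^i\|\le B_0$, where $B_0\ge1$.

**Theorem 5.2** (Finite-time error bound). *For every $\kappa>0$, there is a constant $C$, bounded by a universal polynomial in $N,n,m,H,1/d_{\min},\kappa,1/\kappa$, and $B_0$, with the following property. Given $K\ge1$ and $\delta\in(0,1)$, set*
$$\ell:=\log\frac{4NnmK}{\delta},\qquad E_k:=C\Big(e^{-\alpha k/C}+\sqrt{\alpha\ell}\Big).$$
*If $\alpha\ell\le1/C$, then, with probability at least $1-\delta$,*
$$\|\bar Q_k-Q^*\|\le E_k,\qquad \frac1T\sum_{t=jT}^{(j+1)T-1}\Delta(s_t,b_t^i)\le E_{jT}\tag{6}$$
*for all $k\le K$, all agents $i$, and all $j\ge0$ with $(j+1)T\le K$.*

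An agent that has conceded may remain nearly indifferent between two actions, so its latest vote need not be reliable. Its most frequent vote is reliable. Let $\hat\pi_j^i(s)$ be an action for which agent $i$ voted most often at state $s$ during block $j$. Computing it takes a table of local counters and no further communication.

**Corollary 5.1** (Exact policy consensus). *Under the hypotheses of Theorem 5.2, with probability at least $1-\delta$, the following hold for all $i$ and all $j$ with $(j+1)T\le K$. The team value of $\hat\pi_j^i$ satisfies*
$$\|V^*-V^{\hat\pi_j^i}\|\le 2mE_{jT}/\beta.$$
*If $E_{jT}<d_{\min}\Delta_{\min}/(2m)$, where $\Delta_{\min}$ is the smallest positive value of $\Delta$, then $\hat\pi_j^i$ is exactly team-optimal. If the optimal policy is also unique, all agents output that policy.*

These three statements are proved in Appendices A.5–A.7. Choosing $\alpha$ of order $\eta^2$, up to logarithms and polynomial problem constants, gives every agent an $\eta$-optimal team policy after $\tilde O(\eta^{-2})$ samples. Since (3) is conserved, the theorem also applies afresh after a change of rewards, starting from the current tables.

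## 6 EXAMPLES

We give two exactly analyzable examples, with proofs in Appendices A.8 and A.9. The first shows that the constant in Theorem 5.1 cannot be improved in general.

**Proposition 6.1.** *Suppose that removing the edge $\{i,j\}$ splits the graph into two components of equal size. There are a two-state, two-action problem and an initialization for which (5) holds with equality and a positive right-hand side, for every $\kappa>0$.*

The second concerns smoothing, a common way to avoid discontinuous dynamics. With two actions, replace the greedy vote in (4) by
$$\pi^i(1\mid s)=f\big(Q^i(s,1)-Q^i(s,2)\big),\qquad f:\mathbb R\to[0,1].\tag{7}$$

**Proposition 6.2.** *Suppose $f$ is continuously differentiable near some $x_0\ne0$, with $f'(x_0)\ne0$, and let $\gamma\in[0.95,1)$. There is a deterministic 12-state problem, with identical local rewards in $[0,|x_0|]$, for which the equilibrium $W^i=Q^*$, $Z^i=0$ is unstable under (7). This holds on every connected graph for all sufficiently small $\kappa>0$, even within the subspace (3).*

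The proposition covers Boltzmann voting at every temperature. More generally, consider two-action rules that are continuously differentiable away from ties. Such a rule can be stable for all problems and gains only if, away from ties, it depends on nothing but which action is greedy. Letting the vote express the strength of a preference destroys the guarantee.

## 7 CONCLUSIONS

The accumulated correction behind ECQ can operate on greedy actions alone. It then finds the team-optimal policy for every positive gain, and it tolerates private noise. The reason is that an agent's concessions lower its own values at all states simultaneously.

The guarantees have limits. The polynomial constants are not optimized. The sampled bound covers horizons exponential in $1/\alpha$, whereas the expectation bound for ECQ is uniform in time. We also assume that agents follow the protocol. Markovian sampling and strategic voting remain open.

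## A APPENDIX

### A.1 Auxiliary Lemmas

In the first two lemmas, $W$ is arbitrary, $Z$ is admissible, $Q^i=W^i+Z^i$, and $V^i=V_{Q^i}$. Note that $\bar Q=\bar W$ and $\bar V\ge V_{\bar Q}$.

**Lemma A.1.** *If $R^i+\gamma PV^i-W^i\le\eta^i$ for scalars $\eta^i\ge0$, then*
$$\sum_i(W^i+H\eta^i)\ge NQ^*,\qquad \sum_i(V^i+H\eta^i)\ge NV^*,\qquad V^i+H\eta^i\ge0.$$

*Proof.* The tables $X^i:=Q^i+H\eta^i$ satisfy
$$X^i\ge R^i+Z^i+\gamma PV_{X^i}.$$
Averaging over agents gives $\bar X\ge F(\bar X)$. Iterating the monotone contraction $F$ gives $\bar X\ge Q^*$, which implies the first two claims.

Averaging over actions instead, and using (3) and $R^i\ge0$, gives $V_{X^i}(s)\ge\gamma\min_{s'}V_{X^i}(s')$ for all $s$. Hence $V_{X^i}\ge0$. □

**Lemma A.2.** *Suppose $\|R^i+\gamma PV^i-W^i\|\le\eta$ for all $i$, and every state has an action that is $\eta$-greedy for all agents. Then $\|\bar Q-Q^*\|\le2H\eta$ and $\bar V\le V^*+3H\eta$. Every action that is $\eta$-greedy for all agents satisfies $\Delta(s,a)\le5H\eta$.*

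*Proof.* If $a$ is such an action at $s$, then
$$\bar Q(s,a)\le V_{\bar Q}(s)\le\bar V(s)\le\bar Q(s,a)+\eta.$$
Averaging the residuals therefore gives $\|F(\bar Q)-\bar Q\|\le2\eta$. Contraction yields $\|\bar Q-Q^*\|\le2H\eta$. Substituting this into the displayed inequalities gives the other two claims. □

**Lemma A.3.** *For every $x\in\mathbb R^N$, $|x_i-x_j|\le\frac12\Omega_{ij}\|Lx\|_1$.*

*Proof.* Let $\varphi:=L^+(e_i-e_j)$. By the maximum principle, its entries lie in $[\varphi_j,\varphi_i]$, an interval of length $\Omega_{ij}$. If $z$ is the midpoint of this interval, then $x_i-x_j=(\varphi-z\mathbf 1)^\top Lx$. Hölder's inequality gives the claim. □

### A.2 Proof of Proposition 4.1

The equation $u^i=0$ is the Bellman equation $Q^i=R^i+Z^i+\gamma PV^i$. By connectedness, $\dot Z(s,\cdot)=0$ holds exactly when all $\pi^i(\cdot\mid s)$ coincide. Such a choice is possible exactly when there is a common greedy action.

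At an equilibrium, Lemma A.2 with $\eta=0$ gives $\bar Q=Q^*$ and $\bar V=V^*$. Therefore
$$\Delta(s,a)=\frac1N\sum_i\big(V^i(s)-Q^i(s,a)\big).$$
Every summand is nonnegative, so the sum vanishes exactly when $a$ is greedy for all agents. □

### A.3 Proof of Lemma 5.1

The functions $W,Z,V,u,p$ are locally Lipschitz in time. Fix a time $t>0$ at which all are differentiable and (4) holds. We use the following fact. If a finite maximum and its constituent functions are differentiable at $t$, then the maximum has the same derivative as every constituent that attains it. Indeed, their difference has a minimum at $t$.

Suppose $c^i(s)>0$, and choose $a$ with $\dot Z^i(s,a)=-c^i(s)$. Then
$$\sum_{j\in\mathcal N_i}\big(\pi^i(a\mid s)-\pi^j(a\mid s)\big)>0.$$
Hence $\pi^i(a\mid s)>0$, and $a$ is greedy for agent $i$. If $c^i(s)=0$, then $\dot Z^i(s,\cdot)=0$ by (3), and we take any greedy action $a$. In both cases,
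$$\dot V^i(s)=\dot Q^i(s,a)=u^i(s,a)-c^i(s)\le p^i-c^i(s).$$

If $p^i=0$, then $\dot p^i=0$. Otherwise, at a coordinate with $u^i(s,a)=p^i$,
$$\dot p^i=d(s,a)\big(\gamma(P\dot V^i)(s,a)-p^i\big)\le-(1-\gamma)d(s,a)p^i\le-\beta p^i.\qquad\square$$

### A.4 Proof of Theorem 5.1

**Total disagreement.** Lemma A.1 with $\eta^i=p^i/d_{\min}$ gives $\sum_i(V^i+p^i/\beta)\ge NV^*$ at all times. Integrating Lemma 5.1 therefore yields
$$\int_0^\infty\sum_lc^l(s)\,dt\le G(s).\tag{8}$$
The vector $\dot Z^l(s,\cdot)$ sums to zero and has at most $m-1$ negative entries. Thus $\|\dot Z^l(s,\cdot)\|_1\le2(m-1)c^l(s)$. Apply Lemma A.3 to $(\pi^l(a\mid s))_l$ and sum over $a$ to obtain
$$\mathrm{TV}\big(\pi^i(\cdot\mid s),\pi^j(\cdot\mid s)\big)\le\frac{(m-1)\Omega_{ij}}{2\kappa\, d(s)}\sum_lc^l(s).\tag{9}$$
Together, (8) and (9) prove (5).

**Exponential convergence.** Set $h^i:=2p^i/\beta$, $U^i:=V^i+h^i$, and $Y^i:=W^i+h^i$. The tables $U^i$ and $Y^i$ have $J:=Nn(m+1)$ entries in total. Define
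$$\Phi:=\sum_s\Big[\sum_iU^i(s)-NV^*(s)\Big]+\sum_{s,a}\Big[\sum_iY^i(s,a)-NQ^*(s,a)\Big].\tag{10}$$
Lemma A.1 gives $\Phi\ge0$. Lemma 5.1 gives $\dot U^i\le-c^i$ and $\dot Y^i\le u^i-2p^i\le-|u^i|$. Hence
$$\dot\Phi\le-\Gamma,\qquad \Gamma:=\sum_{i,s}c^i(s)+\sum_i\|u^i\|_1.$$

We bound $\Gamma$ from below in two cases.

- Suppose some state has no common greedy action. Agent 1 gives some action probability at least $1/m$ there, and another agent gives it probability zero. By (9), $\Gamma\ge\Gamma_0:=\kappa d_{\min}/(m^2N)$.
- Otherwise, Lemma A.2 applies with $\eta=\Gamma/d_{\min}$. Since $h^i\le2\Gamma/\beta$, it gives $\Phi\le5J\Gamma/\beta$.

Because $\Phi$ is nonincreasing, both cases imply
$$\dot\Phi\le-\min\Big\{\frac{\Gamma_0}{1+\Phi(0)},\ \frac{\beta}{5J}\Big\}\Phi.$$
Also $\|(\dot W,\dot Z)\|\le m\Gamma$, so the length of the trajectory after time $t$ is at most $m\Phi(t)$. The state therefore converges exponentially fast.

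**The limit.** Each $u^i$ converges and is integrable, so its limit is zero. For large $t$, each agent's greedy sets are contained in its limiting greedy sets. If the limit had a state without a common greedy action, then $\Gamma\ge\Gamma_0$ for almost all large $t$, contradicting integrability. By Proposition 4.1, the limit is an equilibrium.

Finally, suppose $\Delta(s,a)>0$. Then $a$ is not greedy at $s$ for some agent $j$ in the limit, so $\pi_t^j(a\mid s)=0$ for large $t$. By (5), $\pi_t^i(a\mid s)$ is integrable for every $i$. □

### A.5 Proof of Lemma 5.2

The function $z\mapsto\sum_a(x_a-z)^+$ is continuous, tends to infinity as $z\to-\infty$, and decreases strictly until it reaches zero. This gives existence and uniqueness of $M(x)$. Monotonicity and the translation identity follow from the definition. The largest term in the defining sum lies between $3\varepsilon$ and $3m\varepsilon$, which gives the stated bounds.

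For the last claim, $x_b+y_b\ge\max_ax_a-3\varepsilon\ge M(x)$. Hold the level fixed at $M(x)$ and replace $x$ by $x+y$. The term indexed by $b$ falls by exactly $|y_b|$, and the other terms rise by at most $|y_b|$ in total. The sum is then at most $3m\varepsilon$, so $M(x+y)\le M(x)$. □

### A.6 Proof of Theorem 5.2

Write (1) as
$$W_{k+1}^i=W_k^i+\alpha D(R^i+\gamma PV_k^i-W_k^i)+\alpha\omega_{k+1}^i,$$
where $\omega^i$ is a martingale-difference sequence. Define
$$\xi_{k+1}^i=(I-\alpha D)\xi_k^i+\alpha\omega_{k+1}^i,\qquad \xi_0^i=0,$$
and set $\hat W^i:=W^i-\xi^i$ and $\hat Q^i:=\hat W^i+Z^i$. Then
$$\hat W_{k+1}^i=\hat W_k^i+\alpha D(R^i+\gamma PV_k^i-\hat W_k^i).\tag{11}$$

Steps 1–4 are deterministic. They assume, for some $K'\le K$ and $\varepsilon\in(0,1]$, that:

- **(H1)** $\alpha\kappa N\le\varepsilon$, and $\|\xi_k^i\|\le\varepsilon$ for all $i$ and $k\le K'$.
- **(H2)** Every state is sampled at least $d_{\min}T/2$ times in every block completed by time $K'$.

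Step 5 verifies these assumptions. We omit the agent index when only one agent is involved.

**Step 1: An almost monotone potential.** Put $\zeta:=4m\varepsilon$ and $\theta:=3\zeta/\beta$. Define
$$M_k(s):=M(\hat Q_k(s,\cdot)),\qquad u_k:=D(R+\gamma PM_k-\hat W_k),\qquad p_k:=\|u_k^+\|.$$
Lemma 5.2 and (H1) give
$$2\varepsilon\le V_k-M_k\le\zeta,\qquad 0\le V_{\hat Q_k}-M_k\le\zeta.\tag{12}$$
Consequently, (11) becomes
$$\hat W_{k+1}-\hat W_k=\alpha(u_k+g_k),\qquad 0\le g_k\le\zeta.\tag{13}$$

The vote $b_k$ is $2\varepsilon$-greedy for $\hat Q_k$. The increment (2) sums to zero, lowers only the entry $b_k$, and lowers it by at most $\varepsilon$. By Lemma 5.2, this increment cannot raise the water level. With (13), we obtain
$$M_{k+1}\le M_k+\alpha(p_k+\zeta).$$
It follows that
$$u_{k+1}\le(I-\alpha D)u_k+\alpha\gamma(p_k+\zeta)D\mathbf 1,\qquad p_{k+1}\le(1-\alpha\beta)p_k+\alpha\zeta.$$
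Set $h_k:=2p_k/\beta+\theta$, $U_k:=M_k+h_k$, and $Y_k:=\hat W_k+h_k$. The preceding inequalities give
$$U_{k+1}\le U_k+\alpha\theta,\qquad Y_{k+1}\le Y_k-\alpha|u_k|+\alpha\theta.\tag{14}$$
Define $\Phi_k$ by (10) using these tables.

By (12), Lemma A.1 applies to $(\hat W_k,Z_k)$ with $\eta^i=p_k^i/d_{\min}+\zeta$. Since $\theta\ge(H+1)\zeta$, it shows that $U_k^i\ge0$ and that every bracket in (10) is at least $\sum_ip_k^i/\beta$. In particular,
$$\Phi_k\ge0,\qquad h_k^i\le2\Phi_k+\theta,\qquad U_k^i\le\Phi_k+NH.$$
We also have $-h_k^i\le V_k^i\le U_k^i$ and $\bar Q_k=\bar Y_k-\bar h_k+\bar\xi_k$. Hence
$$\|V_k^i\|\le2\Phi_k+NH+\theta,\qquad \|\bar Q_k-Q^*\|\le2\Phi_k+2\theta.\tag{15}$$

**Step 2: Movement lowers the potential.** Fix a complete block starting at $k$, and define its movement by
$$\mu:=\max_i\ \max_{k\le t\le k+T}\ \max\big\{\|\hat W_t^i-\hat W_k^i\|,\ \|Z_t^i-Z_k^i\|\big\}.$$
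Since $1\le\alpha T\le2$, (14) shows that each of the $J$ entries of $(U,Y)$ rises by at most $2\theta$ between any two times in the block. We claim that some entry, at some time in the block, is at most its initial value plus $3\theta-\mu/m$. This is trivial if $\mu=0$, so assume $\mu>0$.

Suppose first that $|\hat W_t(s,a)-\hat W_k(s,a)|=\mu$. By (13),
$$\alpha\sum_{t'=k}^{t-1}|u_{t'}(s,a)|\ge\mu-2\zeta.$$
Then (14) gives $Y_t(s,a)\le Y_k(s,a)-\mu+3\theta$.

Suppose instead that $\|Z_t-Z_k\|=\mu$. By (3), some coordinate satisfies $Z_t(s,a)\le Z_k(s,a)-\mu/m$. Let $t'\in[k,t)$ be the last iteration at which this coordinate decreased. At that iteration, the agent voted for $a$ at $s$, and
$$Z_{t'}(s,a)\le Z_k(s,a)-\mu/m+\varepsilon.$$
Since $a$ was greedy, (12) gives
$$M_{t'}(s)\le Q_{t'}(s,a)-2\varepsilon\le\hat Q_{t'}(s,a)-\varepsilon.$$
Therefore
$$\begin{aligned}U_{t'}(s)&\le Y_{t'}(s,a)+Z_k(s,a)-\mu/m\\&\le\hat Q_k(s,a)+h_k+2\theta-\mu/m\\&\le U_k(s)+3\theta-\mu/m.\end{aligned}$$
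This proves the claim. Summing over all entries at the end of the block gives
$$\Phi_{k+T}\le\Phi_k-\mu/m+(2J+3)\theta.\tag{16}$$

**Step 3: Small movement implies near-optimality.** Let $\nu^i(s,a)$ count agent $i$'s votes for $a$ at $s$ during the block. Summing (2) gives
$$Z_{k+T}^i-Z_k^i=-\alpha\kappa\sum_jL_{ij}\nu^j.$$
Lemma A.3 and $\alpha T\ge1$ then yield
$$|\nu^i(s,a)-\nu^j(s,a)|\le\frac{N^2\mu T}{2\kappa}.\tag{17}$$

Call $(s,a)$ *shared* if every agent voted for $a$ at $s$ at least once during the block. Suppose that
$$\mu\le\mu_*:=\frac{\kappa d_{\min}}{2mN^2}.$$
The right-hand side of (17) is then at most $d_{\min}T/(4m)$. By (H2), agent 1's most frequent vote at each state has count at least $d_{\min}T/(2m)$. Every state therefore has a shared action.

Throughout the block, $\|Q_t^i-\hat Q_k^i\|\le2\mu+\varepsilon$. Hence each shared action is $(4\mu+2\varepsilon)$-greedy for every $\hat Q_k^i$.

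By (11), the block average of $R^i+\gamma PV_t^i-\hat W_t^i$ has norm at most $\mu/d_{\min}$. Each term of this average is within $3\mu+\varepsilon$ of $R^i+\gamma PV_{\hat Q_k^i}-\hat W_k^i$. Lemma A.2 thus applies to $(\hat W_k,Z_k)$ with
$$\eta:=(4\mu+2\varepsilon)/d_{\min}.$$
Moreover, $p_k^i\le\eta$ by (12). Shared pairs have gap at most $5H\eta$, and the count of every other pair is bounded by (17). We conclude that
$$\Phi_k\le J\Big(\frac{5\eta}{\beta}+\theta\Big),\qquad \frac1T\sum_{t=k}^{k+T-1}\Delta(s_t,b_t^i)\le5H\eta+\frac{nmHN^2\mu}{2\kappa}.\tag{18}$$
If instead $\mu>\mu_*$, the average gap is at most $H\le H\mu/\mu_*$.

**Step 4: Contraction across blocks.** Let $\mu_j$ be the movement of block $j$, and put $\phi_j:=\Phi_{jT}$. By (16) and (18), there is a constant $C_1\ge1$, polynomial in the problem parameters, such that $2J\theta\le C_1\varepsilon$ and
$$\phi_{j+1}\le\phi_j-\mu_j/m+C_1\varepsilon,\qquad \mu_j\ge\min\{\mu_*,\phi_j/C_1\}-\varepsilon,\tag{19}$$
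$$\frac1T\sum_{t=jT}^{(j+1)T-1}\Delta(s_t,b_t^i)\le C_1(\mu_j+\varepsilon).\tag{20}$$

Initially, $M_0\le2B_0$, $p_0\le4B_0$, and $\theta\le12m/\beta$. Thus $\phi_0\le\Phi_*:=22JmB_0/\beta$. Define
$$\rho:=\frac1m\min\Big\{\frac{\mu_*}{\Phi_*},\frac1{C_1}\Big\}\in(0,1),$$
and assume $2C_1\varepsilon\le\rho$. Whenever $\phi_j\le\Phi_*$, (19) gives
$$\phi_{j+1}\le(1-\rho)\phi_j+2C_1\varepsilon\le\Phi_*.$$
By induction this holds for every complete block. Applying (14) within blocks, including a final incomplete one, gives for all $k\le K'$
$$\Phi_k\le\Phi_*+1,\qquad \Phi_k\le\Phi_*(1-\rho)^{\lfloor k/T\rfloor}+3C_1\varepsilon/\rho.\tag{21}$$
By (15),
$$\|V_k^i\|\le B:=2\Phi_*+NH+3\qquad\text{for all }k\le K'.\tag{22}$$
The constants $C_1$, $\Phi_*$, $1/\rho$, and $B$ are polynomially bounded and do not depend on $\alpha$, $\varepsilon$, or $K'$.

**Step 5: Control of the noise.** Let $K'$ be the minimum of $K$ and the first time at which $\max_i\|V_k^i\|>B$. For $k<K'$, the convex update (1) gives $\|W_k^i\|\le1+B$, and hence $\|\omega_{k+1}^i\|\le8B$.

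Define $\tilde\xi^i$ in the same way as $\xi^i$, with $\omega_{k+1}^i$ replaced by $\omega_{k+1}^i\mathbf 1\{k<K'\}$. The two sequences agree for $k\le K'$. Each coordinate of $\tilde\xi_k^i$ is a weighted sum of martingale differences bounded by $8B$, and its squared weights sum to at most $\alpha/d_{\min}$. The Azuma–Hoeffding inequality and a union bound give
$$\max_i\max_{k\le K}\|\tilde\xi_k^i\|\le12B\sqrt{\alpha\ell/d_{\min}}$$
except with probability at most $2NnmKe^{-\ell}=\delta/2$. On this event, (H1) holds with
$$\varepsilon:=\big(12B/\sqrt{d_{\min}}+\kappa N\big)\sqrt{\alpha\ell}.$$

Choose $C$ large enough that $\alpha\ell\le1/C$ implies $2C_1\varepsilon\le\rho$ and $\alpha\ell\le d_{\min}/8$. By the multiplicative Chernoff bound, applied to all blocks completed by time $K$, (H2) fails with probability at most $nKe^{-d_{\min}T/8}\le\delta/2$.

On the remaining event, (22) holds at time $K'$ itself, which forces $K'=K$. The first bound in (6) follows from (15) and (21). Since $\phi_{j+1}\ge0$, (19) gives $\mu_j\le m(\phi_j+C_1\varepsilon)$. The second bound then follows from (20) and (21), after enlarging $C$ by a polynomial factor. □

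### A.7 Proof of Corollary 5.1

Work on the event constructed in Appendix A.6. By (H2), agent $i$ votes for $\hat\pi_j^i(s)$ at $s$ at least $d_{\min}T/(2m)$ times during block $j$. All gaps are nonnegative, so (6) gives
$$\Delta(s,\hat\pi_j^i(s))\le2mE_{jT}/d_{\min}.$$
Every deterministic policy $\pi$, with state transition matrix $P^\pi$, satisfies
$$V^*-V^\pi=\Delta(\cdot,\pi(\cdot))+\gamma P^\pi(V^*-V^\pi).$$
Hence $\|V^*-V^\pi\|\le H\max_s\Delta(s,\pi(s))$, which proves the value bound. A gap smaller than $\Delta_{\min}$ is zero, which proves the remaining claims. □

### A.8 Proof of Proposition 6.1

Both actions at state $s$ lead to an absorbing state with zero rewards. Agents on the side of $i$ have rewards $(1,0)$ at $s$, and the others have rewards $(0,1)$. Initialize $W_0^l=R^l$ and $Z_0=0$. Then $p_0^l=0$ and $G(s)=N/2$. Since $\Omega_{ij}=1$, the right-hand side of (5) is $N/(4\kappa d(s))$.

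At the absorbing state, $G=0$, so (8) keeps its corrections at zero. Its values therefore stay zero, and all $W^l$ remain constant.

Both actions are team-optimal at $s$. By Theorem 5.1 and Proposition 4.1, every agent is indifferent between them in the limit. Thus $Z^l(s,1)\to-1/2$ for each agent $l$ on the side of $i$. Summing (4) over that side cancels its internal edges and gives
$$\kappa\, d(s)\int_0^\infty\big(\pi_t^i(1\mid s)-\pi_t^j(1\mid s)\big)\,dt=\frac N4.$$
The left-hand side of (5) is therefore at least its right-hand side, and equality follows. □

### A.9 Proof of Proposition 6.2

After relabeling the actions, assume $x_0>0$. Let the state space be $\mathbb Z_{12}$, and let $d$ be uniform. Action 1 moves from $s$ to $s+1$ with reward $x_0$. Action 2 moves from $s$ to $s-2$ with reward zero.

Then $V^*\equiv Hx_0$ and $Q^*(s,1)-Q^*(s,2)=x_0$. Near the stated equilibrium, $V^i(s)=Q^i(s,1)$, so the vector field is continuously differentiable.

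Take $v\ne0$ with $Lv=\lambda v$ and $\lambda>0$, and take $z\in\mathbb C$ with $z^{12}=1$. Consider perturbations
$$\delta W^i(s,\cdot)=v_iz^s(w_1,w_2),\qquad \delta Z^i(s,\cdot)=v_iz^s(y,-y),$$
which satisfy (3). Measure time in units of $24$ and set $g:=2\kappa\lambda f'(x_0)$. The linearized dynamics are
$$\dot w_1=\gamma z(w_1+y)-w_1,\qquad \dot w_2=\gamma z^{-2}(w_1+y)-w_2,\qquad \dot y=-g(w_1-w_2+2y).$$
Substitution shows that $(w_1,w_2,y)=(\gamma z,\gamma z^{-2},\sigma+1-\gamma z)$ is an eigenvector with eigenvalue $\sigma$ whenever
$$\sigma=-g\Big(2+\frac{\gamma(z-z^{-2})}{\sigma+1-\gamma z}\Big).$$
For small $g$, the implicit function theorem gives a root
$$\sigma=-g\chi(z)+O(g^2),\qquad \chi(z):=1+\frac{1-\gamma z^{-2}}{1-\gamma z}.$$

If $f'(x_0)<0$, choose $z=1$, so that $\chi(z)=2$. If $f'(x_0)>0$, choose $z=e^{\mathrm i\pi/6}$, so that
$$|1-\gamma z|^2\operatorname{Re}\chi(z)=2-\frac{1+3\sqrt3}{2}\gamma+\gamma^2.$$
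This convex quadratic is negative at $\gamma=0.95$ and at $\gamma=1$, and hence throughout that interval.

In either case, $\operatorname{Re}\sigma>0$ for all sufficiently small $\kappa>0$. The linearization restricted to the subspace (3) has an eigenvalue with positive real part, so the equilibrium is unstable. □
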